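# Rational Uniqueness Sets with a Non-normal Element, and a Problem of Lorentz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best Chebyshev approximation of real continuous functions on an infinite compact Hausdorff space by quotients $\langle B,v\rangle/\langle C,v\rangle$ with positive denominator. The family is assumed to have no redundant parameters and more than one element. The stability theorem of Brosowski and Guerreiro for the metric projection requires a normal solution. We show that if the family has a non-normal element, and every function near this element has at most one best approximation, then the family is of one of three explicit types: algebraic, trigonometric, or reciprocal. For all other uniqueness sets the normality hypothesis can be omitted. As a consequence we determine all pairs of finite-dimensional spaces whose quotient is a uniqueness set, which solves a problem of G. G. Lorentz. An example shows that the classification fails without a non-normal element. Finally, for ordinary rational approximation of type $(m,n)$, $m,n\ge1$, on an interval, no sufficiently small perturbation of the family has a single-valued continuous metric projection.

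## 1. Introduction

Throughout, $S$ is an infinite compact Hausdorff space, and $B,C:S\to\mathbb R^N$ are continuous. For $v\in\mathbb R^N$ put $p_v:=\langle B,v\rangle$ and $q_v:=\langle C,v\rangle$, and define

$$U:=\{v\mid q_v>0\text{ on }S\},\qquad R(v):=p_v/q_v,\qquad V:=R(U).$$

We assume that $V$ has more than one element and that $p_v=q_v=0$ only for $v=0$. The second assumption can be met without changing $V$ by removing redundant parameters. We identify $v$ with the mapping $(q_v,p_v):S\to\mathbb R^2$ and write $W$ for the $N$-dimensional space of these mappings. The set $V$ is a *uniqueness set* if every $x\in C(S)$ has at most one best approximation from $V$ in the sup norm.

Put $v\wedge w:=q_vp_w-p_vq_w$, so that

$$R(w)-R(v)=\frac{v\wedge w}{q_vq_w}\qquad(v,w\in U).\tag{1}$$

With $v\in U$ we associate the spaces

$$L_v:=v\wedge W,\qquad H_v:=\{w\in W\mid v\wedge w=0\},\qquad M_v:=\{h\in C(S)\mid hv\in W\}.$$

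Then $1\in M_v$, $H_v=M_vv$, $L_v\ne\{0\}$, and $\dim L_v+\dim M_v=N$. As in [2], $v$ and $R(v)$ are called *normal* if $\dim H_v=1$. We write $\Lambda$ for the span of all functions $v\wedge w$ with $v,w\in W$, that is, of the minors $B_iC_j-B_jC_i$.

A space of dimension $j\ge1$ is a *Haar space* if its non-zero elements have at most $j-1$ zeros. The real polynomials of degree at most $j$ in the indeterminate $\xi$ form the space $\Pi_j$, and $T_j$ is the span of $\sin^i\theta\cos^{j-i}\theta$, $0\le i\le j$. A *frame* is a pair of continuous $\mathbb R^2$-valued mappings $e_1,e_2$ such that $e_1\wedge e_2$ has no zeros.

**Definition 1.1.** Let $m,n\ge0$ denote integers.

(i) $W$ is of *algebraic type* if $W=\Pi_n(t)e_1+\Pi_m(t)e_2$ with a frame on $S$ and a continuous injective function $t:S\to\mathbb R$.

(ii) $W$ is of *trigonometric type* if a homeomorphism identifies $S$ with $\mathbb R/\pi\mathbb Z$ in such a way that $W=T_ne_1+T_me_2$. Here $e_1,e_2$ is a frame on $\mathbb R$ with $e_1(\theta+\pi)=(-1)^ne_1(\theta)$ and $e_2(\theta+\pi)=(-1)^me_2(\theta)$.

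(iii) $W$ is of *reciprocal type* if $W=Ge_1+\mathbb Re_2$ with a frame on $S$ and a Haar space $G\subset C(S)$.

The frame $(1,0),(0,1)$ gives the ordinary rational functions of $t$, the trigonometric rational functions, and the functions $c/g$ with $g\in G$. A change of frame applies to the values $R(v)(s)$ a Möbius transformation depending on $s$.

**Example 1.2.** Let $\mathcal P,\mathcal Q\subset C(S)$ be non-zero finite-dimensional spaces, and let $\mathcal Q$ contain a positive function. For $W=\mathcal Q\times\mathcal P$ we obtain

$$V=\mathcal P/\mathcal Q:=\{p/q\mid p\in\mathcal P,\ q\in\mathcal Q,\ q>0\}.$$

If $\dim\mathcal Q\ge2$, the zero function is a non-normal element.

For ordinary rational functions, Maehly and Witzgall [6] proved continuity of the metric projection at normal points, and Werner [9] proved discontinuity at the non-normal points outside $V$. Cheney and Loeb [4] extended this to families $\mathcal P/\mathcal Q$ on an interval for which best approximations are unique. Brosowski and Guerreiro [2] treated the present setting and perturbed all the data. We use the following case of [2, Proposition 6.3(ii)]:

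> (BG) If $x$ has exactly one best approximation and it is normal, then the set of best approximations is upper semicontinuous at these data, among solvable problems, under simultaneous uniform perturbation of $B$, $C$, $x$, and the weight $\gamma=1$.

It is natural to ask which families satisfy the uniqueness hypothesis for all $x$, and for which of them normality is a real restriction. By work of Cheney [3] and Brosowski [1], $\mathcal P/\mathcal Q$ is a uniqueness set if and only if $\mathcal P+r\mathcal Q$ is a Haar space for every $r\in\mathcal P/\mathcal Q$. This criterion does not say which pairs occur. In 1998 Lorentz asked for conditions on the two spaces. Pinkus [7] studied the question by way of the span of the products $pq$ and obtained sufficient conditions. In a later note [8] he recorded that the problem remained open and that he believed his conditions to be necessary.

Section 2 contains the known uniqueness criterion in the local form we need. In Section 3 we show that near a non-normal element the family contains subfamilies which are classical on suitable finite sets. In Sections 4 and 5 we pass from these finite sets to $S$. The main results of Section 6 are:

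(i) If $r_0\in V$ is non-normal and every function near $r_0$ has at most one best approximation, then $W$ is of one of the three types. Each type gives a uniqueness set.

(ii) If $\dim\mathcal P,\dim\mathcal Q\ge2$, then $\mathcal P/\mathcal Q$ is a uniqueness set exactly when, up to weights and a common change of variable, both are full spaces of algebraic polynomials or both are full spaces of trigonometric polynomials.

(iii) For every $N\ge3$ there is a family on $[-1,1]$, of none of the three types, from which every function has exactly one best approximation. All its elements are normal.

The new part of (ii) is the necessity. It shows that, for dimensions at least two, the uniqueness hypothesis of Cheney and Loeb admits only weighted ordinary rational approximation in a transformed variable.

In Section 7 we return to stability and prove:

(iv) The metric projection onto a uniqueness set is discontinuous somewhere if and only if there is a non-normal element. Thus discontinuity occurs only within the three types.

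(v) On an interval, every family sufficiently close to the ordinary one of type $(m,n)$, $m,n\ge1$, either fails to be a uniqueness set or has a discontinuous metric projection.

We do not classify the general uniqueness sets all of whose elements are normal.

## 2. On the Haar Condition

The first two lemmas adapt the classical arguments; compare [1, 3].

**Lemma 2.1.** *Let $v\in U$, $x\in C(S)$, and $E:=\|x-R(v)\|$. Let finitely many points $s_i$ and numbers $\lambda_i$, not all zero, satisfy $\sum\lambda_i\ell(s_i)=0$ for all $\ell\in L_v$. If $(x-R(v))(s_i)=E\operatorname{sgn}\lambda_i$ whenever $\lambda_i\neq0$, then $R(v)$ is a best approximation to $x$.*

*Proof.* If $R(w)$ were better, (1) would give $\sum\lambda_i(v\wedge w)(s_i)>0$. ∎

**Lemma 2.2.** *Let $v\in U$.*

(i) *If $L_v$ is not a Haar space, then every neighborhood of $R(v)$ contains a function with two best approximations.*

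(ii) *If $L_v$ is a Haar space and $R(v)$ is a best approximation to $x$, then it is the only one.*

*Proof.* (i) Some $v\wedge w\ne0$ vanishes at $\dim L_v$ distinct points $s_i$. The evaluations at these points satisfy a non-trivial linear relation on $L_v$, with coefficients $\lambda_i$, say. For small $\varepsilon>0$ the function $D:=R(v+\varepsilon w)-R(v)$ is non-zero and vanishes at the $s_i$. Choose a continuous $\Theta:S\to[-1,1]$ with $\Theta(s_i)=\operatorname{sgn}\lambda_i$, and put

$$x:=R(v)+\Theta\,(\|D\|-|D|).$$

By Lemma 2.1, $R(v)$ is a best approximation, with error $\|D\|$. Also $\|x-R(v+\varepsilon w)\|\le\|D\|$, and $\|D\|\to0$ as $\varepsilon\to0$.

(ii) We may assume $x\ne R(v)$. Let $A$ be the set where $|x-R(v)|$ is maximal, and let $\eta$ be the sign of $x-R(v)$ on $A$. No $w$ satisfies $\eta\,(v\wedge w)>0$ on $A$, since $R(v+\varepsilon w)$ would then be better for small $\varepsilon>0$. By separation there are distinct $s_i\in A$ and $\mu_i>0$ with $\sum\mu_i\eta(s_i)\ell(s_i)=0$ on $L_v$. By the Haar property their number exceeds $\dim L_v$. If $R(w)$ is also a best approximation, then $\eta\,(v\wedge w)\ge0$ on $A$. Hence $v\wedge w$ vanishes at all $s_i$, and therefore identically. ∎

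**Proposition 2.3.** *If $\Lambda$ is a Haar space of dimension $N-1$, then $V$ is a uniqueness set. This hypothesis holds for each of the three types.*

*Proof.* Let $v\in U$ and $\dim M_v=d+1$. Suppose that a non-zero $\ell\in L_v$ has $\dim L_v=N-1-d$ zeros. Choose a non-zero $h\in M_v$ vanishing at $d$ further points. We have $hL_v=(hv)\wedge W\subset\Lambda$, and so $h\ell=0$. Since $\ell\in\Lambda$ has finitely many zeros, $h$ vanishes outside a finite set. As $S$ is infinite, it follows that $hL_v=\{0\}$.

At a point $s$ with $h(s)\ne0$, all vectors $w(s)$, $w\in W$, are therefore multiples of $v(s)$. Thus $s$ is a common zero of $\Lambda$, which is impossible. Hence $L_v$ is a Haar space, and Lemma 2.2(ii) applies.

For the three types, $\Lambda$ equals $e_1\wedge e_2$ times $\Pi_{m+n}(t)$, $T_{m+n}$, and $G$, respectively. ∎

## 3. Reduction to Finite Sets

In Sections 3–5, $\Omega\subset C(S)$ is an open set each of whose elements has at most one best approximation, and

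$$U':=\{v\in U\mid R(v)\in\Omega\}.$$

This set is open in $W$. If $v\in U'$ and $h\in M_v$ is positive, then $hv\in U'$.

**Lemma 3.1.** *For $v\in U'$, both $L_v$ and $M_v$ are Haar spaces.*

*Proof.* For $L_v$ this is Lemma 2.2(i). Put $\dim L_v=k+1$ and $\dim M_v=d+1$. Suppose that $h\in M_v$ vanishes at $d+1$ points and that $h(s_*)\ne0$. Choose $k$ further points different from $s_*$, and a non-zero $\ell=v\wedge w$ vanishing there. Then $\ell(s_*)\neq0$.

For small $\varepsilon\ne0$ we have $v':=v+\varepsilon w\in U'$. The non-zero function $v'\wedge(hv)=-\varepsilon h\ell$ belongs to $L_{v'}$ and has at least $k+d+1=N-1\ge\dim L_{v'}$ zeros. This is a contradiction. ∎

Until the end of Section 5 we fix $v_0\in U'$, write $L:=L_{v_0}$ and $M:=M_{v_0}$, and assume

$$\dim L=k+1\ge2,\qquad\dim M=d+1\ge2.$$

Thus $N=k+d+2$. For a finite set $Z\subset S$ define

$$L_Z:=\{\ell\in L\mid \ell=0\text{ on }Z\},\qquad W_Z:=\{w\in W\mid v_0\wedge w\in L_Z\}.$$

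**Lemma 3.2.** *Let $Z,X\subset S$ be disjoint with $\#Z+\#X=N-1$. For $v\in U'\cap W_Z$,*

$$H_v=\{w\in W_Z\mid v\wedge w=0\text{ on }X\}.$$

*Proof.* The space $W_Z$ consists of those elements that are pointwise multiples of $v_0$ on $Z$. Hence $H_v\subset W_Z$, and $v\wedge w=0$ on $Z$ for every $w\in W_Z$. If $v\wedge w$ also vanishes on $X$, it has $N-1\ge\dim L_v$ zeros and is zero by Lemma 3.1. ∎

Now let $\#Z=k-1$, and let $\ell_0,\ell_1$ be a basis of $L_Z$. Put

$$S':=\{s\in S\mid\ell_0(s)\ne0\},\qquad f:=\ell_1/\ell_0\quad\text{on }S'.$$

The set $S'$ has finite complement. Since $\ell_1-c\ell_0$ has at most one zero outside $Z$, the function $f$ is injective. By a suitable choice of $Z$ and $\ell_0$, any given finite set is contained in $S'$.

Let $X\subset S'$ have $d+2$ points. The restrictions of $M$ and of $\Pi_d(f)$ to $X$ are hyperplanes in $\mathbb R^X$. By the Haar property their normal vectors have no zero component. Hence there are a zero-free function $\rho$ on $X$ and a linear isomorphism $J:\Pi_d\to M$ such that

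$$Ja=\rho\,a(f)\quad\text{on }X\qquad(a\in\Pi_d).\tag{2}$$

**Definition 3.3.** Any such collection $(Z,\ell_0,\ell_1,X,J)$ is called a *chart*. It is *definite* if no $a\in\Pi_d$ with $Ja>0$ on $S$ has a real zero.

The set of $a$ with $Ja>0$ is non-empty and open, so it contains polynomials of exact degree $d$. Therefore a chart can be definite only if $d$ is even.

**Lemma 3.4.** *Suppose that a chart is not definite, say $J((\xi-c)g)>0$ with $c\in\mathbb R$ and $g\in\Pi_{d-1}$. Then:*

(i) *$U'$ contains an element $v$ with $\dim M_v=2$.*

(ii) *$(Jg)\,\ell_1=J(\xi g)\,\ell_0$ on $S$, and there are $w_0,w_1\in W$ with $v_0\wedge w_j=\ell_j$ and $w_0\wedge w_1=0$.*

*Proof.* Choose any $w_j$ with $v_0\wedge w_j=\ell_j$. On $X$, the vector $w_1-fw_0$ is a pointwise multiple of $v_0$. By interpolation at the $d+2$ points of $X$, it equals $\rho\,(fa_0(f)-a_1(f))v_0$ for some $a_0,a_1\in\Pi_d$. After replacing $w_j$ by $w_j+(Ja_j)v_0$, we have $w_1=fw_0$ on $X$.

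Define an isomorphism $\Phi:\Pi_d\times\Pi_1\to W_Z$ by

$$\Phi(a,b_0+b_1\xi):=(Ja)v_0+b_0w_0+b_1w_1.$$

On $X$ we have $\Phi(a,b)\wedge\Phi(a',b')=\rho\,\ell_0\cdot(ab'-a'b)(f)$, and $ab'-a'b$ has degree less than $\#X$. Thus Lemma 3.2 gives

$$H_v=\{\Phi(a',b')\mid ab'=a'b\}\qquad\text{for }v=\Phi(a,b)\in U'.$$

For small $\varepsilon\ne0$ the element $v:=\Phi((\xi-c)g,\varepsilon(\xi-c))$ belongs to $U'$. Its space $H_v$ has the basis $\Phi(g,\varepsilon)$, $\Phi(\xi g,\varepsilon\xi)$, which proves (i). Both basis elements are pointwise multiples of $v$. Hence, on all of $S$,

$$0=\Phi(g,\varepsilon)\wedge\Phi(\xi g,\varepsilon\xi)=\varepsilon\big((Jg)\ell_1-J(\xi g)\ell_0\big)+\varepsilon^2\,w_0\wedge w_1.$$

Comparing coefficients proves (ii). ∎

## 4. The Algebraic Case

In the next two lemmas $S_0$ is either $S$ or the complement of one point, and $t:S_0\to\mathbb R$ is continuous and injective. By Lemma 3.1, non-zero elements of $L$, of $M$, and hence of $W$ have only finitely many zeros. We may therefore identify these spaces with their restrictions to $S_0$. For finite $Y\subset S_0$ put

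$$\omega_Y:=\prod_{s\in Y}(\xi-t(s)).$$

**Lemma 4.1.** *Suppose that for every $Z\subset S_0$ with $\#Z=k-1$ there is $\ell_Z\ne0$ such that $\ell_Z$ and $t\ell_Z$ belong to $L_Z$. Then $L=u\,\Pi_k(t)$ on $S_0$, where $u$ is continuous and has no zeros.*

*Proof.* Fix a set $K=\{s_0,\dots,s_k\}$ of $k+1$ points of $S_0$, and put $K_i:=K\setminus\{s_i\}$. Choose $\ell^i\in L$ vanishing exactly on $K_i$. These functions form a basis of $L$. For $i\ne j$ and $Z=K_i\cap K_j$, the function $\ell^i$ is a multiple of $(t-t(s_j))\ell_Z$. It follows that the functions

$$u_i:=\ell^i/\omega_{K_i}(t)\quad\text{on }S_0\setminus K_i$$

are proportional on $S_0\setminus K$. Normalize them so that they coincide there. Their domains are open, cover $S_0$, and meet pairwise in $S_0\setminus K$. They thus define a continuous zero-free $u$, and $\ell^i=u\,\omega_{K_i}(t)$ on $S_0$. ∎

Assume now that on $S_0$

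$$L=u\,\Pi_k(t),\qquad M=\rho\,\Pi_d(t),\tag{3}$$

with continuous zero-free functions $u,\rho$. Put $e:=\rho v_0$, so that $H_{v_0}=\Pi_d(t)e$. Choose a linear mapping $\varphi:\Pi_k\to W$ with $v_0\wedge\varphi(b)=u\,b(t)$. The equation

$$\varphi(\xi b)-t\,\varphi(b)=\psi(b)\,e\qquad(b\in\Pi_{k-1})\tag{4}$$

defines continuous functions $\psi(b)$ on $S_0$, which depend linearly on $b$.

**Lemma 4.2.** *If (3) holds and $\psi(b)\in\Pi_{d+1}(t)$ for all $b\in\Pi_{k-1}$, then $W=\Pi_n(t)e_1+\Pi_m(t)e_2$ on $S_0$, for some $m,n\ge0$ and some frame on $S_0$.*

*Proof.* Put $W^j:=\{y\mid y,ty,\dots,t^jy\in W\}$. For $b\in\Pi_{k-1}$ write $\psi(b)=ta_0(t)-a_1(t)$ with $a_0,a_1\in\Pi_d$. Then $y:=\varphi(b)+a_0(t)e$ satisfies

$$ty=\varphi(\xi b)+a_1(t)e\in W.$$

Thus $v_0\wedge W^1\supset u\,\Pi_{k-1}(t)$. Since also $\Pi_{d-1}(t)e\subset W^1$, we obtain $\dim W^1\ge k+d=N-2$.

The rest is the chain construction from Kronecker's theory of matrix pencils [5, Chap. XII]. For $y\in W\setminus\{0\}$, the mappings $y,ty,t^2y,\dots$ are linearly independent. Hence $W^N=\{0\}$. Multiplication by $t$ induces injections

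$$W^{j+1}/W^{j+2}\to W^j/W^{j+1}.$$

The numbers $\delta_j:=\dim W^j/W^{j+1}$ are therefore non-increasing, and $\delta_0\le2$.

Let $n$ be the largest index with $\delta_n\ge1$, and choose $e_1\in W^n\setminus\{0\}$. If $\delta_0=1$, then $W=\Pi_n(t)e_1$, which contradicts $L\ne\{0\}$. So there is a largest $m$ with $\delta_m=2$. Choose $e_2\in W^m$ independent of $t^{n-m}e_1$ modulo $W^{m+1}$.

For $0\le j\le n$, the element $t^{n-j}e_1$, together with $t^{m-j}e_2$ if $j\le m$, gives a basis of $W^j/W^{j+1}$. This proves the representation of $W$. A zero of $e_1\wedge e_2$ would be a common zero of $L$, so $e_1,e_2$ is a frame. ∎

**Proposition 4.3.** *If $N\ge4$ and $U'$ contains an element $v$ with $\dim M_v=2$, then $W$ is of algebraic type.*

*Proof.* Take this element as $v_0$. Then $d=1$ and $k=N-3\ge1$. By Lemma 3.1, $M=\operatorname{span}\{1,t\}$ with a continuous injective $t:S\to\mathbb R$.

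Let $\#Z=k-1$ and choose a chart containing $Z$. As $d$ is odd, Lemma 3.4 applies, and $Jg,J(\xi g)$ is a basis of $M$. Take the linear substitution that transforms this basis into $1,t$, and apply it also to $\ell_0,\ell_1$ and to $w_0,w_1$. We obtain a basis $\ell_Z,t\ell_Z$ of $L_Z$ and elements $y,y'\in W$ with

$$v_0\wedge y=\ell_Z,\qquad v_0\wedge y'=t\ell_Z,\qquad y\wedge y'=0.$$

By Lemma 4.1, (3) holds with $S_0=S$ and $\rho=1$. After scaling, $\ell_Z=u\,\omega_Z(t)$.

Outside $Z$ the vectors $v_0,y$ are independent, and so $y'=ty$ there. The elements $y,y'$ differ from $\varphi(\omega_Z),\varphi(\xi\omega_Z)$ by elements of $\Pi_1(t)e$. Hence $\psi(\omega_Z)$ agrees on $S\setminus Z$ with an element of $\Pi_2(t)$.

If $K$ has $k$ points, the polynomials $\omega_Z$ with $Z\subset K$ and $\#Z=k-1$ span $\Pi_{k-1}$. Thus each $\psi(b)$ agrees outside $K$ with an element of $\Pi_2(t)$. For two disjoint sets $K$, the resulting polynomials agree at infinitely many points and are equal. Consequently $\psi(b)\in\Pi_2(t)$ on all of $S$, and Lemma 4.2 applies. ∎

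## 5. The Trigonometric Case

**Proposition 5.1.** *Let $v_0\in U'$ satisfy $k,d\ge1$, and suppose that no $v\in U'$ has $\dim M_v=2$. Then $W$ is of trigonometric type.*

*Proof.* By Lemma 3.4(i) every chart is definite. In particular $d=2\nu$ with $\nu\ge1$. For a given chart, the polynomials $a$ with $Ja>0$ form a convex set and have no real zeros. After replacing $J$ by $-J$ if necessary, they are all positive. Since $1\in M$, this gives

$$\rho>0\ \text{ on }X,\qquad\text{and}\qquad Ja\ge0\ \text{ on }S\ \Rightarrow\ a\ge0\ \text{ on }\mathbb R.\tag{5}$$

*Step 1. For every set $Y\subset S$ of $\nu$ points there is a non-zero $h_Y\in M$ with $h_Y\ge0$ on $S$ and $h_Y=0$ on $Y$.*

The elements of $M$ vanishing on $Y$ form a space $M^Y$ of dimension $\nu+1$. Suppose the assertion fails. By separation, zero lies in the convex hull of the evaluations on $M^Y$ at the points of $S\setminus Y$. By Carathéodory's theorem, at most $\nu+2$ points are needed.

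Choose a chart whose set $X$ contains these points and $Y$. By (2) and (5), the function

$$J\Big(\prod_{s\in Y}(\xi-f(s))^2\Big)$$

lies in $M^Y$ and is positive on $X\setminus Y$. This is a contradiction.

*Step 2. For every choice of $Z,\ell_0,\ell_1$ we have $M=\rho\,\Pi_d(f)$ on $S'$, with a positive function $\rho$.*

For $Y\subset S'$ with $\#Y=\nu$, put $a_Y:=\prod_{s\in Y}(\xi-f(s))^2$ and $\rho_Y:=h_Y/a_Y(f)$ on $S'\setminus Y$. Consider a chart with $Y\subset X\subset S'$. The polynomial $J^{-1}h_Y$ is non-negative and vanishes on $f(Y)$, so it is a positive multiple of $a_Y$. On $X\setminus Y$, therefore, $\rho_Y$ is a positive multiple of the function $\rho$ of this chart.

Let $Y,Y'$ differ in one point. Together with any two further points of $S'$ they comprise $\nu+3\le d+2$ points, and thus lie in one set $X$. Hence $\rho_Y/\rho_{Y'}$ is constant on $S'\setminus(Y\cup Y')$. By exchanging one point at a time within $Y\cup Y'$, the same follows for arbitrary $Y,Y'$.

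Fix $Y_0$, and scale each $h_Y$ so that $\rho_Y/\rho_{Y_0}=1$. Since $S'$ is infinite, all the constants $\rho_Y/\rho_{Y'}$ are then $1$. The $\rho_Y$ therefore define one positive function $\rho$ on $S'$, and $h_Y=\rho\,a_Y(f)$ on $S'$.

It remains to see that the $a_Y$ span $\Pi_d$. Let a linear functional annihilate them. Its value on $\prod_{i=1}^\nu(\xi-c_i)^2$ is a polynomial in $c_1,\dots,c_\nu$ that vanishes whenever the $c_i$ are distinct elements of the infinite set $f(S')$. Hence this polynomial is zero. In particular the functional annihilates every $(\xi-c)^d$, and so it is zero.

*Step 3. The space $S$ is a circle, (3) holds outside one point, and $k\ge2$.*

Fix one choice in Step 2, and let $h_j\in M$ equal $\rho f^j$ on $S'$, $0\le j\le d$. The functions

$$h_ih_{j+1}-h_{i+1}h_j\qquad(0\le i,j<d)$$

vanish on $S'$. Any given point of $S$ lies in the set $\tilde S'$ of some other choice. There each of these functions is $\tilde\rho^{\,2}$ times a polynomial in $\tilde f$ with infinitely many zeros. Hence they vanish on all of $S$.

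The non-zero vector $(h_0(s),\dots,h_d(s))$ is therefore a multiple of $(1,c,\dots,c^d)$ for some $c\in\mathbb R$, or of $(0,\dots,0,1)$. Put $t(s):=c$ or $t(s):=\infty$, respectively. The formulas $t=h_1/h_0$ and $1/t=h_{d-1}/h_d$ show that $t$ maps $S$ continuously into the circle $\mathbb R\cup\{\infty\}$. It is injective because $M$ is a Haar space.

The mapping $J(\sum a_j\xi^j):=\sum a_jh_j$ satisfies (2) for every admissible $X\subset S'$. By definiteness $a_*:=J^{-1}1$ is positive on $\mathbb R$, and

$$Ja=(a/a_*)(t)\quad\text{on }S.$$

If $t$ were not surjective, its compact range would omit a real number $c$. Then $J((\xi-c)^d)>0$, contrary to definiteness. Hence $t$ is a homeomorphism, and $\deg a_*=d$. On $S_0:=t^{-1}(\mathbb R)$ we have $M=\Pi_d(t)/a_*(t)$.

Now take any $Z\subset S_0$ with $k-1$ points, and a corresponding $f$. Outside a finite set, both $f$ and $t$ are quotients of elements of $M$. By Step 2 and the last formula, each is a rational function of the other. These two rational functions are mutually inverse and hence have degree one. So $L_Z$ has a basis $\ell,\ell'$ with $\ell'=t\ell$ outside a finite set, and by continuity on $S_0$. Lemma 4.1 gives (3), with $\rho=1/a_*(t)$.

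A circle carries no two-dimensional Haar space, since two points can be interchanged continuously without meeting, which changes the sign of the Haar determinant. Thus $k\ge2$.

*Step 4. We have $\psi(b)\in\Pi_{d+1}(t)$ for all $b\in\Pi_{k-1}$.*

Let $Z,X\subset S_0$ be disjoint, now with $\#Z=k-2$ and $\#X=d+3$. Put

$$y_j:=\varphi(\xi^j\omega_Z)\quad(j=0,1,2),\qquad\psi_j:=\psi(\xi^j\omega_Z)\quad(j=0,1).$$

Then $W_Z=\Pi_d(t)e\oplus\operatorname{span}\{y_0,y_1,y_2\}$ has dimension $d+4$, and (4) gives

$$y_1=ty_0+\psi_0e,\qquad y_2=t^2y_0+(\psi_1+t\psi_0)e.$$

Every real function $g$ on $X$ is interpolated by a unique polynomial in $t$ of degree at most $d+2$. Let $I(g)\in\mathbb C$ be the value of this polynomial at $\mathrm i=\sqrt{-1}$. The real-linear mapping $I$ has kernel $(1+t^2)\Pi_d(t)$.

Let $\alpha_j$ be the coefficient of $\xi^{d+2}$ in the polynomial interpolating $\psi_j$. Then $I(t\psi_j)=\mathrm iI(\psi_j)-\alpha_j\omega_X(\mathrm i)$. For $A_0:=I(\psi_1+t\psi_0)$ and $A_1:=I(t\psi_1-\psi_0)$ we obtain

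$$A_1-\mathrm iA_0=(\mathrm i\alpha_0-\alpha_1)\,\omega_X(\mathrm i).\tag{6}$$

Choose $a_1\in\Pi_1$ with $a_1(\mathrm i)=-A_0$, and put

$$a:=(1+\xi^2)^\nu+\varepsilon a_1,\qquad v:=a(t)e+\varepsilon(y_0+y_2).$$

For $\varepsilon=0$ this is $v_0$ times a function positive on all of $S$. Hence $v\in U'$ for small $\varepsilon\ne0$. On $X$ the function $D:=e\wedge y_0$ has no zeros, and

$$\begin{aligned}
v\wedge(a'(t)e)/D&=-\varepsilon(1+t^2)a'(t)\qquad(a'\in\Pi_d),\\
v\wedge y_0/D&=a(t)+\varepsilon(\psi_1+t\psi_0),\\
v\wedge y_1/D&=ta(t)+\varepsilon(t\psi_1-\psi_0).
\end{aligned}$$

The functions in the first line fill the kernel of $I$. The other two are mapped by $I$ to $0$ and to $\varepsilon(A_1-\mathrm iA_0)$. Moreover, $W_Z$ is spanned by $\Pi_d(t)e$, $y_0$, $y_1$, and $v$.

Suppose that $(\alpha_0,\alpha_1)\ne(0,0)$. By (6), the mapping $w\mapsto(v\wedge w)|_X$ then has rank $d+2$ on $W_Z$. Lemma 3.2 gives $\dim H_v=2$, contrary to our hypothesis.

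Thus $\alpha_0=\alpha_1=0$ for every $X$. It follows that $\psi_0$ and $\psi_1$ are polynomials in $t$ of degree at most $d+1$ on $S_0\setminus Z$, and by continuity on $S_0$. As $Z$ varies, the polynomials $\omega_Z$ and $\xi\omega_Z$ span $\Pi_{k-1}$.

*Step 5. Conclusion.*

By Lemma 4.2, $W=\Pi_n(t)e_1+\Pi_m(t)e_2$ on $S_0$. Identify $S$ with $\mathbb R/\pi\mathbb Z$ by $t=\tan\theta$. The elements $e_1$ and $t^ne_1$ of $W$ are continuous and $\pi$-periodic on $\mathbb R$. The expressions

$$e_1/\cos^n\theta\qquad\text{and}\qquad(t^ne_1)/\sin^n\theta$$

agree where both are defined. They give a continuous mapping $\tilde e_1$ on $\mathbb R$ with $\tilde e_1(\theta+\pi)=(-1)^n\tilde e_1(\theta)$. Define $\tilde e_2$ in the same way. Then $W=T_n\tilde e_1+T_m\tilde e_2$. Since $L$ has no common zero, $\tilde e_1,\tilde e_2$ is a frame. ∎

## 6. Characterization of Uniqueness Sets

**Theorem 6.1.** *Let $r_0\in V$ be non-normal. The following statements are equivalent:*

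(i) *Every function in some neighborhood of $r_0$ has at most one best approximation.*

(ii) *$V$ is a uniqueness set.*

(iii) *The minors $B_iC_j-B_jC_i$ span a Haar space of dimension $N-1$.*

(iv) *$W$ is of algebraic, trigonometric, or reciprocal type.*

*Proof.* Proposition 2.3 gives (iv) ⇒ (iii) ⇒ (ii), and (ii) ⇒ (i) is clear.

Assume (i), let $\Omega$ be an open neighborhood as in (i), and let $r_0=R(v_0)$. If $\dim L_{v_0}=1$, then $W=M_{v_0}v_0\oplus\mathbb Rw$ for some $w$. By Lemma 3.1, $M_{v_0}$ is a Haar space and $v_0\wedge w$ has no zeros. Thus $W$ is of reciprocal type. If $\dim L_{v_0}\ge2$, then $N\ge4$, and either Proposition 4.3 or Proposition 5.1 applies. ∎

We can now answer the question of Lorentz.

**Theorem 6.2.** *Let $S$ be an infinite compact Hausdorff space. Let $\mathcal P,\mathcal Q\subset C(S)$ have dimensions $m+1\ge1$ and $n+1\ge1$, and let $\mathcal Q$ contain a positive function. Then $\mathcal P/\mathcal Q$ is a uniqueness set if and only if one of the following holds, where $u_1,u_2\in C(S)$ have no zeros:*

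(a) *$\mathcal P$ and $\mathcal Q$ are Haar spaces, and $mn=0$.*

(b) *$\mathcal P=u_1\Pi_m(t)$ and $\mathcal Q=u_2\Pi_n(t)$ with a continuous injective $t:S\to\mathbb R$.*

(c) *$m,n$ are even, and a homeomorphism identifies $S$ with $\mathbb R/\pi\mathbb Z$ in such a way that $\mathcal P=u_1T_m$ and $\mathcal Q=u_2T_n$.*

*An equivalent condition is that the products $pq$ span a Haar space of dimension $m+n+1$.*

Note that $T_{2j}$ is the space of trigonometric polynomials of degree at most $j$ in $2\theta$.

*Proof.* Here $\Lambda$ is the span of the products, and $N=m+n+2$. Each of (a)–(c) implies the condition on the products. By Proposition 2.3, that condition implies uniqueness.

Conversely, assume uniqueness. Take $\Omega=C(S)$ and $v_0=(q_0,0)$ with a positive $q_0\in\mathcal Q$. Then $L_{v_0}=q_0\mathcal P$ and $M_{v_0}=\mathcal Q/q_0$. By Lemma 3.1 both are Haar spaces, which settles the case $mn=0$.

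Let $m,n\ge1$. Write $F_j$ for the real binary forms of degree $j$. Propositions 4.3 and 5.1 give

$$W=F_{n'}(\tau)e_1+F_{m'}(\tau)e_2,\qquad m'+n'=m+n,$$

where $\tau=(1,t)$ or $\tau=(\cos\theta,\sin\theta)$. Write $v_0=a(\tau)e_1+b(\tau)e_2$. Let $g$ be a greatest common divisor of the forms $a,b$, and let $j$ be its degree. If one of the forms is zero, $g$ is the other. As $v_0$ has no zeros, neither has $g(\tau)$.

The solutions of $ab'=a'b$ are $(a',b')=(ha/g,hb/g)$ with $h\in F_j$. Hence $M_{v_0}=F_j(\tau)/g(\tau)$, and so $j=n$. Further,

$$L_{v_0}\subset(e_1\wedge e_2)\,g(\tau)\,F_m(\tau),$$

and equality follows by comparing dimensions. In the algebraic case this is (b).

In the trigonometric case, the shift by $\pi$ multiplies $g(\tau)$ by $(-1)^n$ and $e_1\wedge e_2$ by $(-1)^{m+n}$. Both functions are continuous and zero-free on $\mathbb R$. Hence $m$ and $n$ are even, and (c) holds. ∎

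*Remark.* Finite spaces $S$ cannot simply be included. For such $S$ and $\mathcal P=C(S)$, every admissible $\mathcal Q$ gives a uniqueness set.

**Example 6.3.** Let $S=[a,b]$ with $0<a<b$. Let $\mathcal P$ and $\mathcal Q$ be spanned by the powers $s^\lambda$ with exponents in finite sets $A_1,A_2\subset\mathbb R$, each having at least two elements. The products span a Haar space of dimension $\#(A_1+A_2)$. This number equals $\#A_1+\#A_2-1$ exactly when $A_1$ and $A_2$ are arithmetic progressions with the same difference. Thus these are the only such Müntz quotients that are uniqueness sets, however short the interval is.

The next result shows that the non-normal element in Theorem 6.1 is indispensable.

**Proposition 6.4.** *For every $N\ge3$ there are polynomial mappings $B,C:[-1,1]\to\mathbb R^N$ such that every $x\in C[-1,1]$ has exactly one best approximation, every element of $V$ is normal, and $\dim\Lambda=N(N-1)/2$. In particular, $W$ is of none of the three types.*

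*Proof.* Identify $\mathbb R^N$ with $\Pi_{N-2}\times\mathbb R$, and let $P$ be the Legendre polynomial of degree $N-1$. Define $B^0,C^0$ by

$$p_v:=a,\qquad q_v:=c+Pa\qquad\text{for }v=(a,c).$$

If $v\ne0$ and $q_v\ge0$, then $q_v\neq0$ and $2c=\int_{-1}^1q_v>0$. In this case $p_v$ and $q_v$ have no common zero. Moreover, for $w=(a',c')$ the polynomial $v\wedge w=ca'-c'a\in\Pi_{N-2}$ is zero only if $w\in\mathbb Rv$.

Now put

$$B_j(s):=B^0_j(s)+\varepsilon js^{2^j},\qquad C_j(s):=C_j^0(s)+\varepsilon s^{2^j}\qquad(1\le j\le N).$$

We claim that for small $\varepsilon$ every unit vector $v$ with $q_v\ge0$ has two properties in the new family:

(α) $p_v$ and $q_v$ have no common zero.

(β) For every unit vector $w\perp v$, the function $v\wedge w$ has at most $N-2$ zeros.

Otherwise take counterexamples for a sequence $\varepsilon\to0$, with convergent vectors. A failure of (α) passes to the limit, which is impossible. In the case of (β), the functions $v\wedge w$ converge with all derivatives to a non-zero polynomial of some degree $i\le N-2$. Their derivatives of order $i$ eventually have no zeros, and Rolle's theorem gives a contradiction.

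By (β), every $v\in U$ is normal and $L_v$ is a Haar space. Uniqueness follows from Lemma 2.2. A minimizing sequence of unit vectors has a limit point $v$ with $q_v\geq0$ and $|p_v|\le\text{const}\cdot q_v$. By (α), $q_v>0$. Thus $R(v)$ is a best approximation.

The Gram determinant of the minors $B_iC_j-B_jC_i$, $i<j$, is a polynomial in $\varepsilon$. Its top coefficient is the Gram determinant of the linearly independent functions $(i-j)s^{2^i+2^j}$. Hence it is non-zero for all small $\varepsilon\neq0$. ∎

## 7. Continuity Properties of the Metric Projection

For a uniqueness set we regard the metric projection as a single-valued mapping on the set of those functions which have a best approximation.

**Proposition 7.1.** *The metric projection onto a uniqueness set $V$ is continuous if and only if every element of $V$ is normal.*

*Proof.* Sufficiency follows from (BG). For necessity we use a nearly cancelling pole, the mechanism behind the discontinuity results in [4, 9].

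Let $r_0=R(v_0)$ be non-normal, and put $q_0:=q_{v_0}$. Subtracting from a non-constant element of $M_{v_0}$ its minimum, we obtain a non-zero $h\ge0$ in $M_{v_0}$ with a zero $s_0$. By Lemma 3.1, $h$ has finitely many zeros, and some $\ell=v_0\wedge w$ has $\ell(s_0)\ne0$. Scale $w$ so that $|q_w|\le q_0/2$, and put

$$v_j:=(h+1/j)v_0+w/j\in U,\qquad r_j:=R(v_j),\qquad E:=2\|\ell/q_0^2\|.$$

By (1),

$$|r_j-r_0|\le\frac{E}{2jh+1},\tag{7}$$

while $r_j(s_0)-r_0(s_0)$ is a non-zero number independent of $j$.

Choose distinct $s_1,\dots,s_N$ with $\delta:=\min_i h(s_i)>0$. As $\dim L_{v_j}<N$, there are unit vectors $\lambda^j$ with $\sum_i\lambda_i^j\ell'(s_i)=0$ for all $\ell'\in L_{v_j}$. Passing to a subsequence, we have $\lambda^j\to\lambda$ and $\eta_i\lambda_i^j\ge0$ with fixed signs $\eta_i=\pm1$. Since $v_j\to hv_0$, the coefficients $\lambda_ih(s_i)$ give a non-trivial relation on $L_{v_0}$.

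Choose a continuous $\Theta:S\to[-1,1]$ with $\Theta(s_i)=\eta_i$ and with $\Theta=0$ where $h\le\delta/2$. Define

$$x:=r_0+E\Theta,\qquad x_j:=x+\min\{1,2h/\delta\}\,(r_j-r_0).$$

By (7), $\|x_j-x\|\le E/(j\delta)$. Where $h\ge\delta/2$ we have $x_j-r_j=E\Theta$, and elsewhere $|x_j-r_j|\le E$. By Lemma 2.1, $r_j$ is the best approximation to $x_j$, and $r_0$ is the best approximation to $x$. But $r_j(s_0)\not\to r_0(s_0)$. ∎

**Corollary 7.2.** *Let $V$ be a uniqueness set, with $W$ of none of the three types. Then the conclusion of (BG) holds at every $x$ that has a best approximation.*

*Proof.* By Theorem 6.1 every element of $V$ is normal. ∎

Proposition 6.4 shows that such families exist. Our last result shows that they cannot be reached by a small perturbation of the classical family.

**Theorem 7.3.** *Let $S=[a,b]$ and $m,n\ge1$, and let $B^0,C^0$ describe $\Pi_m/\Pi_n$ in the monomial bases. There is $\varepsilon>0$ such that for all continuous $B,C$ with $\|B-B^0\|,\|C-C^0\|<\varepsilon$, one of the following holds:*

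(i) *Some function has two best approximations.*

(ii) *$W$ is of algebraic type, and the metric projection is discontinuous.*

*Proof.* The standing assumptions of Section 1 persist for small $\varepsilon$. Fix $c_1<\dots<c_n<a$, and put $q(s):=\prod_i(s-c_i)$. Let $v_c\in\mathbb R^N$ be the coefficient vector of the denominator $q$ and the numerator $s-c$. Let $W^*$ be the hyperplane of vectors whose denominator coefficient of $s^n$ is zero. Then $v_c\notin W^*$.

Fix a set $X\subset S$ of $N-1$ points. Let $\Delta(c)$ be the determinant, in fixed bases, of the mapping

$$W^*\to\mathbb R^X,\qquad w\mapsto(v_c\wedge w)|_X.$$

For $B^0,C^0$ this is the mapping $(q',p')\mapsto qp'-(s-c)q'$ from $\Pi_{n-1}\times\Pi_m$ to $\Pi_{m+n}$, followed by evaluation on $X$. Reduction modulo $q$ shows that $\Delta(c)$ is a non-zero constant times $\prod_i(c-c_i)$. It therefore has opposite signs at the ends of a short interval around $c_1$.

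For small $\varepsilon$ these signs persist, and $v_c\in U$ throughout this interval. Hence for some $c$ there is $w\in W^*\setminus\{0\}$ such that $v_c\wedge w$ has $N-1$ zeros. Suppose that (i) fails. By Lemma 3.1, $v_c\wedge w=0$, and so $v_c$ is non-normal. By Proposition 7.1 the metric projection is discontinuous, and by Theorem 6.1 the space $W$ is of one of the three types.

The trigonometric type is excluded because $S$ is an interval. For the reciprocal type, $\wedge$ vanishes identically on a hyperplane of $\mathbb R^N$. Since the set of hyperplanes is compact, this is a closed condition on $(B,C)$. It fails for $(B^0,C^0)$, where $\dim(v\wedge W)\ge2$ for every $v\ne0$. Hence it fails for small $\varepsilon$, and $W$ is of algebraic type. ∎
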